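\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\ci}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\sto}{\mathrel{*\!\!\to}}
\newcommand{\sfrom}{\mathrel{\leftarrow\!\!*}}
\newcommand{\oto}{\mathrel{\circ\!\!\to}}
\newcommand{\oo}{\mathrel{\circ\!\!-\!\!\circ}}

\begin{document}

\title{Localizing the Untestable Part of Faithfulness in Linear Gaussian Models with Latent Confounders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local causal discovery is meant to spare the user from assumptions about an entire network, yet its guarantees rest on faithfulness conditions that involve equations far from the target nodes. This paper shows that, in acyclic linear Gaussian models with latent confounders, the untestable part of faithfulness can be confined to the targets and the variables linked to them by chains of confounding. Suppose that the parameters of these equations are generic given all the others, which may be arbitrary. Suppose also that the observed conditional independences are exactly those of some maximal ancestral graph, a property of the observed distribution alone. We prove that the other equations can then be rewritten to give a faithful model with the same observed distribution, both without intervention and under every joint intervention on the targets. Hence every conclusion about these interventions that is valid for faithful models remains valid. One non-generic coefficient, arbitrarily far along a chain of confounding, can make this false. For a fixed set of measured variables, we also give an estimator that may abstain and whose error probability, averaged over the local parameters only, vanishes uniformly over the rest of the network under a boundedness condition.
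\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{any} applications of causal discovery concern the effects of a few target variables in a large network. Local algorithms address this situation by testing conditional independence (CI) only near the targets. They promise two benefits over global algorithms: less computation, and less reliance on assumptions about parts of the network that are of no interest. Smith and Zhou \cite{smith} give both reasons for their Coordinated Multi-Neighborhood Learning (CML) algorithm, which passes edge orientations between target neighborhoods through an ancestral graph.

The second benefit is harder to secure. An edge at a target may be oriented because of an independence between two distant variables. That independence could instead come from a cancellation among coefficients, some of which belong to variables the algorithm never examines. The faithfulness assumption excludes all such cancellations. The analysis in \cite{smith} localizes the quantitative version of this assumption, but its theorems still assume faithfulness to the whole graph. Restricting faithfulness to the tested variables would not resolve the difficulty, since their distribution depends on the equations of all their ancestors.

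We therefore ask which \emph{equations} must be free of coincidences for conclusions about the targets to be correct. We answer this for acyclic linear Gaussian models with latent confounders. Once the failures of faithfulness that are visible in the observed distribution are set aside, it is enough to trust the equations of the targets and of the variables confounded with them, directly or through a chain. Cancellations that do not depend on the parameters of these equations may make the learned graph wrong in many places. They cannot invalidate what it says about interventions on the targets.

\subsection{Relevant Work}

\noindent Faithfulness is usually justified by showing that it holds when all mechanisms are generic \cite{sgs,meek,boeken}, although near violations can be common \cite{uhler}. Pearl \cite{pearl} formulates it as stability: the CI relations should survive changes in the parameters. Our untestable assumption is stability with respect to a subset of the parameters. The view that coincidences between separate mechanisms are the implausible ones is developed in \cite{lemeire}, and randomizing one mechanism is used as a criterion for causal direction in \cite{besserve}.

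The closest earlier result is due to Zhang and Spirtes \cite{detect}, from whom we take the division of faithfulness into a detectable and an undetectable part. They assume that there are no latent confounders. Under minimality and faithfulness on every triangle of the true graph, they show that a distribution faithful to some directed acyclic graph (DAG) is faithful to the true one. Quantitative triangle conditions yield uniformly consistent estimators that may abstain \cite{triangle}, and honest confidence intervals \cite{zhao}. These conditions range over the whole graph. Faithfulness can also be weakened when experiments are available \cite{mazaheri}.

Recent local algorithms allow latent variables and relate their output to that of a global algorithm \cite{li}. Our question is complementary, since it concerns when the global output is itself correct about the targets. To our knowledge, this has not been settled when the targets are confounded and the other equations are arbitrary. The role of districts in our answer parallels their role in the factorization of Tian and Pearl \cite{tian}. One step of our proof reads the orientation rules as statements about non-ancestry, as Claassen and Heskes \cite{claassen} do under faithfulness.

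\subsection{Contribution}

\noindent All results below concern acyclic linear Gaussian models without selection bias.

\begin{itemize}
\item We characterize when the local equations can be completed to a faithful model with the same response to interventions on the targets. This is possible exactly when the observed CI relations are stable in the local parameters and coincide with those of some maximal ancestral graph (Theorem~\ref{thm:main}). For every distribution with the latter property, local stability identifies exactly as much about these interventions as faithfulness does (Corollary~\ref{cor:transfer}).
\item We show that the local equations cannot be replaced by those within any fixed number of confounding links from a target (Theorem~\ref{thm:sharp}).
\item For a fixed set of measured variables and random local parameters, we give an estimator that may abstain and whose error probability vanishes uniformly over remaining networks of any size, subject to a boundedness condition (Theorem~\ref{thm:uniform}).
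\end{itemize}

Section~\ref{sec:prelim} reviews the graphical results that we use. Section~\ref{sec:main} presents the procedure and its analysis, and Section~\ref{sec:concl} discusses limitations. Proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\noindent A mixed graph has directed and bidirected edges and no directed cycle. A pair of nodes may carry one edge of each kind. We write $pa$, $an$ and $de$ for parents, ancestors and descendants, and count a node among its own ancestors and descendants. Nodes joined by a bidirected edge are siblings. A \emph{district} is a connected component of the bidirected part.

A \emph{model} on a mixed graph $\calG$ with node set $V$ is a system
\begin{equation}\label{eq:sem}
X=BX+\varepsilon,\qquad \varepsilon\sim N(0,\Omega),\quad \Omega\succ0 .
\end{equation}
Here $B_{vu}=0$ unless $u\to v$, and $\Omega_{uv}=0$ for $u\ne v$ unless $u\leftrightarrow v$. The intervention $do(X_A=x)$ replaces the equations of $A$ by $X_A=x$. We fix a \emph{window} $O\subseteq V$ containing the set $T$ of targets. Nodes outside $O$ are called latent, whether they are unmeasured or merely unused.

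A path is $m$-connecting given $S$ if its non-colliders are outside $S$ and its colliders are in $an(S)$. Two nodes with no such path are $m$-separated by $S$. In every model, $m$-separation implies CI \cite{koster,richardson}; this is the Markov property. The model is \emph{faithful on $O$} if the converse holds for all CI relations within $O$.

The \emph{latent projection} on $O$ has $x\to y$ if there is a directed path from $x$ to $y$ with latent interior. It has $x\leftrightarrow y$ if there is a path with latent interior, no colliders, and arrowheads at both ends. Projection preserves ancestry and $m$-separation within $O$, and eliminating the latent variables from \eqref{eq:sem} gives a model on the projection.

\subsection{Ancestral Graphs}

\noindent A path is \emph{inducing} if every interior node is a collider and an ancestor of an endpoint. A maximal ancestral graph (MAG) is a mixed graph in which no node is an ancestor of a sibling and no inducing path joins non-adjacent nodes. MAGs are equivalent if they have the same $m$-separations. We use the following facts \cite{rs,zhang}.

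\begin{itemize}
\item[(M1)] Two nodes of a mixed graph cannot be $m$-separated if and only if an inducing path joins them. Every mixed graph has the same $m$-separations and ancestor relation as some MAG.
\item[(M2)] Non-adjacent nodes $a,b$ of a MAG $M$ are $m$-separated by $S_{ab}:=an_M(\{a,b\})\setminus\{a,b\}$.
\item[(M3)] Every nonsingular centered Gaussian distribution that is Markov to a MAG arises from a model on that MAG. Some such model is faithful.
\item[(M4)] Two MAGs with the same adjacencies are equivalent if every non-adjacent pair has a common separating set.
\end{itemize}

Fact (M4) restates the usual equivalence criterion. The collider status of an unshielded triple or a discriminating path is determined by any one set separating its endpoints.

\subsection{FCI Algorithm}

\noindent Given the $m$-separations of a MAG, the Fast Causal Inference (FCI) algorithm \cite{sgs,zhang} returns a partial ancestral graph (PAG) $\calP$, with edges $\to$, $\leftrightarrow$, $\oto$ and $\oo$. Its tails and arrowheads hold in every equivalent MAG. Writing $*$ for any mark, arrowheads are placed only in the following situations, whose premises have already been oriented.

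\begin{itemize}
\item[$\calR_0$:] An unshielded collider $a\sto z\sfrom b$ is found.
\item[$\calR_1$:] $x\to z$ is inferred from $a\sto x$, with $a,z$ non-adjacent.
\item[$\calR_2$:] $x\sto z$ is inferred from $x\to v\sto z$ or $x\sto v\to z$.
\item[$\calR_3$:] $x\sto z$ is inferred from an unshielded collider $a\sto z\sfrom b$ and a non-collider $\langle a,x,b\rangle$.
\item[$\calR_4$:] There is a path $a\sto q_1\leftrightarrow\cdots\leftrightarrow q_k\sfrom z$, with $q_i\to b$ for all $i$, where $b$ is adjacent to $z$ but not to $a$. Either $z\to b$ or $q_k\leftrightarrow z\leftrightarrow b$ is inferred.
\end{itemize}

A \emph{bucket} is a connected component of the $\oo$ edges. An ordering of a bucket is \emph{perfect} if the earlier neighbors of each node form a clique. Zhang \cite{zhang} proves the following.

\begin{itemize}
\item[(P1)] If $x\sto v$, and the edge between $v$ and $v'$ has a circle at $v$, then $x\sto v'$. If moreover $x\to v$, the edge between $x$ and $v'$ is not bidirected.
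\item[(P2)] Buckets are chordal. Replacing each $\oto$ by $\to$ and directing each bucket along a perfect ordering gives a MAG in the equivalence class.
\end{itemize}

We call the MAGs in (P2) \emph{canonical}. Their bidirected edges are those of $\calP$. By (P1), all edges inside a bucket are $\oo$. Also by (P1), in a canonical MAG all nodes of a bucket have the same parents outside it. (If $x\oto v\oo v'$, then $x\leftrightarrow v'$ would force $v'\sto v$.) Thus the buckets can be ordered so that all directed edges between them point forward in every canonical MAG.

A node is simplicial if its neighbors form a clique. By Dirac's theorem \cite{dirac}, a chordal graph has a simplicial node outside any given clique that is not the whole node set. In particular, a perfect ordering can start at any node.

\section{Faithful Completion}\label{sec:main}

\noindent Two examples convey the idea. Suppose first that the CI relations are those of $a\to c\leftarrow b$, $c\to t$. FCI concludes that the target $t$ does not affect $c$. A rival explanation has $t\to c$, $c\to a$, $c\to b$ and $a\leftrightarrow b$, with
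\[
B_{ac}B_{bc}(B_{ct}^2\Omega_{tt}+\Omega_{cc})+\Omega_{ab}=0 .
\]
This cancellation is misleading, but it depends on the target's error variance. Suppose next that the paths $t\to b$ and $t\to a\to b$ cancel. This survives every change in the equation of $t$, but it is harmless: the model can be rewritten on $t\to a\leftarrow b$ without changing any effect of $t$. We will show that, among cancellations that leave a graphical pattern of CI relations, all stable ones are harmless.

With confounding, the relevant equations are as follows. Call $R\subseteq V$ \emph{closed} if it contains every sibling of its members, every latent parent of its members, and every child of its latent members. Fix a closed set $R\supseteq T$. If every latent node has a descendant in $O$, the smallest choice consists of the districts of the targets in the latent projection, together with the latent nodes that feed into them along latent paths. In a fully observed DAG it is $T$ itself.

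The \emph{local parameter} $\theta$ consists of the edge coefficients in the equations of $R$ and the free entries of $\Omega_{RR}$. It ranges over the open set $\Theta$ on which $\Omega_{RR}\succ0$.

Put $Y=O\setminus R$. Solving the equations outside $R$ gives the \emph{reduced form}
\begin{equation}\label{eq:reduced}
X_Y=\Gamma X_{R\cap O}+\zeta,\qquad \zeta\sim N(0,\Psi),\quad\Psi\succ0.
\end{equation}
Since $R$ is closed, $\zeta$ is independent of $\varepsilon_R$, and $(\Gamma,\Psi)$ does not involve $\theta$.

A \emph{completion} is a model on $R\cup O$ in which $R$ is closed, and which has the same edges with an arrowhead in $R$, the same $\theta$, and the same reduced form as the true model. It therefore gives the true distribution of $X_O$, both without intervention and under every intervention on a subset of $R$.

\subsection{Algorithm Details}

\noindent Let $\psi$ be a single or joint causal effect, that is, a coefficient of the linear map $x\mapsto E[X_y\mid do(X_{T'}=x)]$ for some $T'\subseteq T$ and $y\in O$. An \emph{identification rule} assigns to certain PAGs $\calP$ a continuous function $\phi_\calP$ on positive definite matrices. It must satisfy $\phi_\calP(\mathrm{Cov}\,X_O)=\psi$ in every model that is faithful on $O$ and has PAG $\calP$.

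Regression with a generalized adjustment set \cite{perkovic} is an example. Its validity extends from DAGs with latent nodes to \eqref{eq:sem}, because it is a rational identity in the parameters that holds for all diagonally dominant $\Omega$.

Algorithm~\ref{alg} applies any such rule after two checks. The second can be performed by running FCI, forming a canonical MAG, and comparing its $m$-separations with the declared relations.

\begin{algorithm}
\caption{Checked inference on a window}\label{alg}
\begin{algorithmic}[1]
\State From the sample covariance $\widehat\Sigma$ of $X_O$, compute all partial correlations $\hat\rho_{ab\mid S}$.
\State If $\delta<|\hat\rho_{ab\mid S}|<\lambda$ for some $a,b,S$, abstain.
\State Declare $X_a\ci X_b\mid X_S$ if and only if $|\hat\rho_{ab\mid S}|\le\delta$.
\State If these are not exactly the relations of a MAG, abstain. Otherwise let $\calP$ be its PAG.
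\State Report $\hat\psi=\phi_\calP(\widehat\Sigma)$ if $\phi_\calP$ is defined, and abstain otherwise.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis}

\noindent We replace faithfulness by two conditions.

\begin{assumption}[Local stability]\label{as:stable}
Every CI relation within $O$ that holds at the true $\theta$ holds for all $\theta\in\Theta$, when the other parameters are kept fixed.
\end{assumption}

Each relation $X_a\ci X_b\mid X_S$ is the vanishing of a minor, which is a polynomial in $\theta$. So for \emph{every} value of the other parameters, Assumption~\ref{as:stable} holds for almost every $\theta$. It holds with probability one whenever $\theta$ has a conditional density given the rest of the model.

\begin{assumption}[Graphical window]\label{as:mag}
The CI relations of $X_O$ are exactly the $m$-separations of some MAG on $O$.
\end{assumption}

This MAG need not be related to the true graph. Assumption~\ref{as:mag} is testable in the sense of \cite{detect}: a CI oracle decides it.

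The analysis uses an auxiliary graph. The \emph{reduced model} consists of the equations of $R$ and \eqref{eq:reduced}. In its graph, $u\to y$ for $y\in Y$ exactly when $\Gamma_{yu}\neq0$, and all nodes of $Y$ are siblings. This graph is acyclic, since $\Gamma_{yu}\ne0$ requires a directed path in $\calG$. Let $G$ be its latent projection on $O$. Then $X_O$ is Markov to $G$. There is no directed edge of $G$ within $Y$, and no bidirected edge between $R$ and $Y$.

For $t\in R\cap O$, write
\[
D_t=de_G(t),\qquad F_t=\{t\}\cup pa_G(t).
\]
If $t\in an_G(Z)$, let $\Delta$ be the district of $t$ in the subgraph induced by $an_G(Z)$, and define the \emph{block} $W_t(Z)=\Delta\cup pa_G(\Delta)$. It contains $F_t$ and grows with $an_G(Z)$. We say that $a\notin S$ \emph{reaches} a set $W$ given $S$ if $a\in W$, or if $X_a$ and $X_x$ are dependent given $X_S$ for some $x\in W\setminus S$.

\begin{lemma}\label{lem:rules}
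Suppose Assumption~\ref{as:stable} holds. Let $t\in R\cap O$ and $S\subseteq O$, and let $a,b\in O\setminus S$ be distinct.
\begin{itemize}
\item[(a)] If $S\cap D_t=\emptyset$ and $d\in D_t\setminus\{t\}$, then $X_d$ and $X_t$ are dependent given $X_S$.
\item[(b)] Let $Z=\{a,b\}\cup S$ and $t\in an_G(Z)$. If $X_a\ci X_b\mid X_S$, then $a$ and $b$ do not both reach $W_t(Z)$ given $S$.
\item[(c)] If $t\in an_G(\{a,b\})$ and $a,b\in W_t(\{a,b\})$, then $X_a$ and $X_b$ are dependent given $X_S$.
\end{itemize}
\end{lemma}

Part (b) is how a local assumption constrains independences arbitrarily far from the targets. We carry it through the FCI rules and then order the buckets for all nodes of $R$ at once, which gives the next lemma.

\begin{lemma}\label{lem:order}
Under Assumptions~\ref{as:stable} and~\ref{as:mag}, the PAG of $X_O$ has a canonical MAG $L$ with $an_G(y)\subseteq an_L(y)$ for every $y\in O$.
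\end{lemma}

Combining the true equations of $R$ with the equations that $L$ assigns to $Y$ yields our main result.

\begin{theorem}\label{thm:main}
Let $R$ be a closed set in a model \eqref{eq:sem}. The model has a completion that is faithful on $O$ if and only if Assumptions~\ref{as:stable} and~\ref{as:mag} hold.

In particular, for every value of the other parameters and almost every $\theta$, a faithful completion exists whenever the CI relations of $X_O$ are those of a MAG.
\end{theorem}

\begin{corollary}\label{cor:transfer}
Fix a nonsingular centered Gaussian distribution on $O$ satisfying Assumption~\ref{as:mag}, with PAG $\calP$. Consider the models that generate it and satisfy Assumption~\ref{as:stable} for some closed $R\supseteq T$.
\begin{itemize}
\item[(i)] The families $\{P(X_O\mid do(X_{T'}=x)):T'\subseteq T,\ x\}$ produced by these models are exactly those produced by the generating models that are faithful on $O$. In each of them, $\phi_\calP(\mathrm{Cov}\,X_O)=\psi$ for every identification rule defined at $\calP$.
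\item[(ii)] If an edge between $t\in T$ and $x$ has an arrowhead at $t$ in $\calP$, the total effect of $t$ on $x$ is zero. If it has a tail at $t$, then $t$ is a true ancestor of $x$.
\item[(iii)] Suppose $\calG$ is a DAG, $O=V$, $R=T$, and the distribution is faithful to some DAG. Then one DAG equivalent to the latter gives all targets their true parent sets.
\end{itemize}
\end{corollary}

Part (i) includes bounds and sets of possible effects, as well as point identification. Part (iii) covers the setting of CML and joint-IDA \cite{nandy}. The running example of \cite{smith} has 27 parameters in the linear Gaussian case. Given the testable condition in (iii), only the five in the two target equations need to be generic.

\begin{remark}
The check can be limited to the target neighborhoods. Delete latent nodes without descendants in $O$, and take the smallest closed $R$. The nodes of $O$ that are members or parents of $R$ then form $\bigcup_{t\in T}W_t(O)$. Under Assumption~\ref{as:stable}, Lemma~\ref{lem:rules}(b) with $S=O\setminus\{t,x\}$ puts every $x\in W_t(O)\setminus\{t\}$ in the Markov blanket of $t$. Hence $R$ remains closed, and Assumption~\ref{as:stable} remains true, for any smaller window containing the targets and their Markov blankets. Theorem~\ref{thm:main} applies to each such window that satisfies Assumption~\ref{as:mag}, even if the full window does not.
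\end{remark}

One might hope to trust only the part of a district that is near the target. This is not possible.

\begin{theorem}\label{thm:sharp}
For every $k\ge2$ there is a mixed graph on $2k+2$ observed nodes, in which the district of the target $t=q_k$ is the path $q_1\leftrightarrow\cdots\leftrightarrow q_k\leftrightarrow y$, with the following property. One can fix one coefficient in the equation of $q_1$ and two outside the district so that, for almost all values of the remaining parameters, Assumption~\ref{as:mag} holds, all faithful models generating the distribution agree on the effect of $t$ on $y$, and their common value is wrong.
\end{theorem}

\subsection{Consistency of the Sample Version}

\noindent Uniform consistency is impossible under faithfulness alone \cite{robins}. Theorem~\ref{thm:main} leads to a guarantee that averages over $\theta$ and is uniform in the rest of the network.

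\begin{assumption}\label{as:uniform}
The sets $O$ and $R$, the edges with an arrowhead in $R$, a probability density $\pi$ on $\Theta$, and $\kappa>1$ are fixed. The remaining nodes, edges and parameters may be any choice that keeps the graph acyclic and $R$ closed, with $\|\Gamma\|\le\kappa$ and $\kappa^{-1}I\preceq\Psi\preceq\kappa I$. After this choice, $\theta$ is drawn from $\pi$, and then $n$ independent observations are drawn.
\end{assumption}

\begin{theorem}\label{thm:uniform}
Run Algorithm~\ref{alg} with fixed $\lambda>0$ and $\delta=\delta_n\to0$, where $\sqrt n\,\delta_n\to\infty$. Under Assumption~\ref{as:uniform}, for every $\epsilon>0$,
\[
\sup P\big(\text{a value is reported and }|\hat\psi-\psi|>\epsilon\big)\to0,
\]
where the supremum is over the remaining network. Moreover, the probability of abstaining tends to zero at any Gaussian distribution on $O$ that satisfies Assumption~\ref{as:mag}, has $\phi_\calP$ defined, and has all nonzero partial correlations larger than $\lambda$ in absolute value.
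\end{theorem}

The first statement needs neither Assumption~\ref{as:mag} nor a lower bound on nonzero partial correlations. These conditions affect only whether the algorithm answers.

\section{Conclusion}\label{sec:concl}

\noindent For inference about interventions on a set of targets in a linear Gaussian model, faithfulness can be replaced by a condition on the observed distribution together with stability in the equations confounded with the targets. Nothing is lost in identification. The other equations may contain any cancellations, provided that they are not tuned to the local parameters and that the window passes the check.

Several questions remain. Our proof uses linearity, and we make no claim for discrete or nonlinear mechanisms, or under selection bias. The check in Algorithm~\ref{alg} takes time exponential in the size of the window, and a cheaper sufficient check would be useful. Finally, Theorem~\ref{thm:uniform} gives no rate and does not cover windows selected from the same data.

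\appendix[Proofs of Theoretical Results]

\begin{proof}[Proof of Lemma~\ref{lem:rules}]
We work in the reduced model on $R\cup O$. Graph terms, $B$, $\Omega$ and the covariance $\Sigma$ refer to this model. All quantities below are rational functions of $\theta$, so a product vanishes identically ($\equiv0$) only if a factor does. Let $e_x$ be a coordinate vector, and let $w^u=(I-B)^{-1}e_u$ be the vector of total effects of $u$.

For $u\in R$,
\begin{equation}\label{eq:anc}
w^u_x\not\equiv0\iff x\in de(u).
\end{equation}
The forward implication is clear. For the converse, use induction on the length of a directed path from $u$ to $x$. Length zero is trivial. For a single edge into $Y$, setting the edge coefficients in $\theta$ to zero gives $w^u_x=\Gamma_{xu}\ne0$. Any other path contains an edge $z\to v$ with $v\in R$, and $\partial w^u_x/\partial B_{vz}=w^u_zw^v_x\not\equiv0$ by induction.

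Fix $S$, and let $J$ be $\Sigma_{SS}^{-1}$ padded with zeros. The residual of $X_a$ on $X_S$ has coefficient vector $\ell_a=e_a-J\Sigma e_a$. Put $c_{xa}=e_x^\top\Sigma\ell_a=\mathrm{Cov}(X_x,X_a\mid X_S)$. For any parameter,
\begin{equation}\label{eq:diff}
\partial\ell_a=-J(\partial\Sigma)\ell_a,\qquad \partial c_{ab}=\ell_a^\top(\partial\Sigma)\ell_b .
\end{equation}
For $u\in R$, consider the parameters $\Omega_{uu}$, $\Omega_{uv}$ for a sibling $v$, and $B_{ux}$ for a parent $x$. They satisfy
\begin{equation}\label{eq:dir}
\partial\Sigma=w^ug^\top+g(w^u)^\top,\qquad \partial w^u=0,
\end{equation}
with $g=w^u/2$, $g=w^v$ and $g=\Sigma e_x$, respectively. The second identity uses acyclicity.

In part (a) we have $w^t_S=0$, so $\partial c_{dt}/\partial\Omega_{tt}=w^t_d\not\equiv0$. Thus $c_{dt}\not\equiv0$, and Assumption~\ref{as:stable} gives the claim.

For part (b), let $a,b\notin S$ be any nodes, possibly latent, with $c_{ab}\equiv0$. Write $\alpha_u=\ell_a^\top w^u$, $\beta_u=\ell_b^\top w^u$ and $A=R\cap an(\{a,b\}\cup S)$. We prove three statements.

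\emph{Step 1: if $u\in R$, then $\alpha_u\equiv0$ or $\beta_u\equiv0$.} Indeed, $\alpha_u\beta_u=\partial c_{ab}/\partial\Omega_{uu}\equiv0$.

\emph{Step 2: if $u\in A$ and $\alpha_u\equiv0$, then $\alpha_v\equiv0$ for every sibling $v$ of $u$, and $c_{xa}\equiv0$ for every $x\in\{u\}\cup pa(u)$.} Differentiating $c_{ab}\equiv0$ and $\alpha_u\equiv0$ by \eqref{eq:diff} and \eqref{eq:dir} gives
\[
\beta_u\,\ell_a^\top g\equiv0,\qquad \big((w^u)^\top Jw^u\big)\,\ell_a^\top g\equiv0 .
\]
If both leading factors vanished identically, we would have $w^u_S\equiv0$, and then $w^u_a=\alpha_u\equiv0$ and $w^u_b=\beta_u\equiv0$. This contradicts \eqref{eq:anc}. Hence $\ell_a^\top g\equiv0$, which is the claim for siblings and parents. The equation of $u$ then gives
\[
c_{ua}=\sum_xB_{ux}c_{xa}+\sum_v\Omega_{uv}\alpha_v\equiv0 .
\]

\emph{Step 3: if $u\in R$, and $h\in\{u\}\cup pa(u)$ satisfies $h\notin S$ and $c_{ha}\equiv0$, then $\alpha_u\equiv0$.} This is immediate if $u\notin an(\{a,h\}\cup S)$. Otherwise apply Step 1 to the pair $a,h$. The alternative $\ell_h^\top w^u\equiv0$ would give $c_{hh}\equiv0$ by Step 2, which is impossible.

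Now assume the hypothesis of (b). By Assumption~\ref{as:stable}, $c_{ab}\equiv0$. By Step 1 and symmetry, we may suppose $\alpha_t\equiv0$. Steps 2 and 3 show that, within $A$, the property $\alpha_u\equiv0$ passes to siblings, to latent parents, and to children of latent nodes.

Let $\Delta$ be the district defining $W_t(Z)$. Consider a bidirected edge of $G$ within $\Delta$, or a directed edge into $\Delta$. It comes from a path whose interior nodes are latent and lie in $A$, and the property passes along this path from an end with an arrowhead. It therefore holds on $\Delta$ and on the interiors of all these paths. Step 2 gives $c_{xa}=0$ for every $x\in W_t(Z)$, so $a$ does not reach this block.

Part (c) follows from (b), since $W_t(\{a,b\})\subseteq W_t(Z)$.
\end{proof}

In the next two lemmas, Assumptions~\ref{as:stable} and~\ref{as:mag} hold, $t\in R\cap O$, and $M$ is any MAG representing the CI relations of $X_O$. Its PAG is $\calP$, and adjacency always refers to $\calP$.

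\begin{lemma}\label{lem:boundary}
Let $d\in D_t$ be adjacent to $x\notin D_t$. Suppose that $d\to x$ in $M$, or that $d\in an_M(F_t)$. Then $x\in W_t(\{x,t\})$. Consequently $x$ is adjacent to $t$, and either $x\in R$ or $x\in an_G(t)$.
\end{lemma}

\begin{proof}
The set $S=an_G(\{x,t\})\setminus\{x,t\}$ is disjoint from $D_t$. We first show that $x$ and $t$ are $m$-connected in $M$ given $S$. This is clear if $d=t$. Otherwise Lemma~\ref{lem:rules}(a) gives an $m$-connecting path from $t$ to $d$. If it contains $x$, take a subpath. If not, append the edge to $x$. The result is $m$-connecting if $d\to x$ or $d\in an_M(S)$.

In the remaining case, $x\sto d$ and $d\notin an_M(S\cup\{x\})$. Since $d\in an_M(F_t)$ and $F_t\subseteq S\cup\{x,t\}$, there is a directed path from $d$ to $t$ avoiding $S\cup\{x\}$. Prefixing $x\sto d$ gives an $m$-connecting path.

Thus $X_x$ and $X_t$ are dependent given $X_S$, and the Markov property gives an $m$-connecting path in $G$. Such a path lies in $an_G(\{x,t\})$, so all its interior nodes belong to $S$ and are colliders. It has an arrowhead at $t$, which has no child in this set. Hence $x\in W_t(\{x,t\})$, and adjacency follows from Lemma~\ref{lem:rules}(c). If $x\notin R$, then $x$ is a parent of some node $u$ of the district, with $u\in an_G(\{x,t\})$. Acyclicity forces $u\in an_G(t)$.
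\end{proof}

\begin{lemma}\label{lem:arrow}
If $x\sto z$ in $\calP$ and $z\in an_M(F_t)$, then $an_M(x)\cap D_t=\emptyset$.
\end{lemma}

\begin{proof}
By (M2) and Lemma~\ref{lem:rules}(b), non-adjacent nodes $a,b$ satisfy
\begin{equation}\label{eq:tool}
\begin{gathered}
a\text{ and }b\text{ both reach }F_t\text{ given }S_{ab}\\
\Longrightarrow\quad an_M(\{a,b\})\cap D_t=\emptyset .
\end{gathered}
\end{equation}
Indeed, otherwise $t$ is a $G$-ancestor of $\{a,b\}\cup S_{ab}$, and its block contains $F_t$. We use induction on the order in which FCI places arrowheads. In each case we assume that the node receiving the arrowhead is in $an_M(F_t)$.

\emph{Rules $\calR_0$ and $\calR_3$.} Here $a\sto z\sfrom b$, so $z\notin an_M(\{a,b\})$. A directed path from $z$ to $F_t$ avoids $an_M(\{a,b\})$. Hence both $a$ and $b$ reach $F_t$, and \eqref{eq:tool} applies. In $\calR_3$, the non-collider $x$ belongs to $an_M(\{a,b\})$.

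\emph{Rule $\calR_2$.} If $x\to v\sto z$, use the induction hypothesis for $v\sto z$ and $an_M(x)\subseteq an_M(v)$. If $x\sto v\to z$, then $v\in an_M(F_t)$, and the hypothesis for $x\sto v$ applies.

\emph{Rule $\calR_4$.} The arrowhead at $b$ is treated as in $\calR_2$, using $z\sto q_k\to b$. Consider the arrowheads at $z$ in $q_k\leftrightarrow z\leftrightarrow b$. We have $z\notin an_M(\{a,b\})$, since otherwise the path from $a$ to $b$ through $z$ would be inducing. Every $q_i$ is in $S_{ab}$. Thus $a$ and $b$ both reach $F_t$ through $z$, and \eqref{eq:tool} covers both $q_k$ and $b$.

\emph{Rule $\calR_1$.} Here $a\sto x\to z$ with $a,z$ non-adjacent. By induction, $an_M(a)\cap D_t=\emptyset$. Suppose that $d\in an_M(x)\cap D_t$. Take a directed path from $d$ through $x$ and $z$ to $F_t$. It avoids $an_M(a)$.

If $d$ is not adjacent to $a$, then $d\ne x$ and the path avoids $S_{ad}$. So $d$ reaches $F_t$ given $S_{ad}$, and so does $a$, through $a\sto x$. This contradicts \eqref{eq:tool}.

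If $d$ is adjacent to $a$, Lemma~\ref{lem:boundary} gives $a\in W_t(\{a,t\})$. Put $Z=an_M(\{a,z\})$. Since $d\in Z$, we have $t\in an_G(Z)$ and $a\in W_t(Z)$. The directed path from $z$ to $F_t$ avoids $S_{az}$, so $z$ also reaches $W_t(Z)$ given $S_{az}$. This contradicts Lemma~\ref{lem:rules}(b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:order}]
Every directed edge of $G$ has an endpoint in $R$. We begin with two observations about $t\in R\cap O$.

First, let $x\to t$ in $G$. Then $x$ and $t$ are adjacent by Lemma~\ref{lem:rules}(c). Their edge has no arrowhead at $x$ in $\calP$, by Lemma~\ref{lem:arrow}, because $x\in F_t$ and $t\in D_t$.

Second, every canonical MAG $L$ satisfies
\begin{equation}\label{eq:desc}
an_L(t)\cap D_t=\{t\}\quad\Longrightarrow\quad D_t\subseteq de_L(t).
\end{equation}
Otherwise choose $y\in D_t\setminus de_L(t)$ with no other $L$-ancestor in $D_t$. Then $S_{ty}$, computed in $L$, avoids $D_t$. By Lemma~\ref{lem:rules}(a) and (M2), $t$ and $y$ are adjacent. Neither is an $L$-ancestor of the other, so $y\leftrightarrow t$ in $L$ and hence in $\calP$. This contradicts Lemma~\ref{lem:arrow}.

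\emph{Ordering the buckets.} Fix an order of the buckets as in Section~\ref{sec:prelim}. Given $t\in R\cap O$, choose a canonical MAG with $t$ first in its bucket. All edges into $t$ then have arrowheads in $\calP$, so Lemma~\ref{lem:arrow} gives the premise of \eqref{eq:desc}. Thus $D_t$ meets no bucket before that of $t$. Together with the first observation, this shows that no directed edge of $G$ points to an earlier bucket.

\emph{Ordering within a bucket.} We show that every nonempty subset $H$ of a bucket contains a node that is simplicial in $H$ and has no $G$-child in $H$. If $H\cap R=\emptyset$, any simplicial node will do. Otherwise choose $t\in H\cap R$ with no other $G$-descendant in $H\cap R$. Let $E=D_t\cap H$, and let $N$ be the set of nodes of $H\setminus E$ adjacent to $E$.

If $x\in N$ is adjacent to $d\in E$, some canonical MAG has $d\to x$. By Lemma~\ref{lem:boundary}, $x\in W_t(\{x,t\})$ and $x$ is adjacent to $t$. Suppose that two nodes $x,x'\in N$ are non-adjacent. Then $\langle x,t,x'\rangle$ is a non-collider, so $t\in S_{xx'}$. Both $x$ and $x'$ lie in $W_t(\{x,x'\}\cup S_{xx'})$, contrary to Lemma~\ref{lem:rules}(b). Therefore $N\cup\{t\}$ is a clique.

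If $E=\{t\}$, take $t$. Otherwise the chordal graph on $E\cup N$ has a simplicial node $y\in E\setminus\{t\}$. All neighbors of $y$ in $H$ lie in $E\cup N$, so $y$ is simplicial in $H$. By the choice of $t$, we have $y\notin R$. Its $G$-children therefore lie in $(R\cap D_t)\setminus\{t\}$, which is disjoint from $H$.

Remove such nodes one at a time and reverse the order of removal. This gives a perfect ordering of each bucket. Let $L$ be the resulting canonical MAG.

We now have a total order on $O$ in which all directed edges of both $G$ and $L$ point forward. So the premise of \eqref{eq:desc} holds for every $t\in R\cap O$, and each edge of $G$ out of $R$ corresponds to a directed path in $L$. Each directed edge of $G$ into $R$ is an edge of $L$, by the first observation and the total order.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose a faithful completion exists. Then (M1) gives Assumption~\ref{as:mag}. The completion has the same distribution on $O$ as the true model for every $\theta$, so its Markov property gives Assumption~\ref{as:stable}.

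Conversely, take $L$ from Lemma~\ref{lem:order}. By (M3), the distribution of $X_O$ arises from a model on $L$. Its equations for $y\in Y$ are
\begin{equation}\label{eq:new}
X_y=\sum_{x\in pa_L(y)}B'_{yx}X_x+\xi_y .
\end{equation}
Let $\calG'$ be the graph on $R\cup O$ containing the edges of $\calG$ with an arrowhead in $R$, the directed edges of $L$ into $Y$, and the bidirected edges of $L$ within $Y$. Let $G'$ be its latent projection on $O$. The edges of $G'$ with an arrowhead in $R$ are those of $G$.

By Lemma~\ref{lem:order}, each directed edge of $G'$ corresponds to a directed path in $L$. Hence $G'$ is acyclic. So is $\calG'$, since any cycle not visible in $G'$ would lie within $R$ and belong to $\calG$. Clearly $R$ is closed in $\calG'$.

\emph{The reduced form is unchanged.} Fix $y\in Y$ and put $Z=an_L(y)\setminus\{y\}$. No node of $Z$ is a sibling of $y$ in $L$, so $\xi_y$ is the residual of $X_y$ on $X_Z$. By Lemma~\ref{lem:order}, $Z$ is closed under $G$-ancestors and contains $pa_G(y)$. Thus $X_y-\zeta_y$ lies in the span of $X_Z$, and this span is generated by the errors of $Z$ in the model on $G$.

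The errors of $Z\cap R$ in that model are combinations of $\varepsilon_R$ and are independent of $\zeta$. Hence $\xi_y$ is the residual of $\zeta_y$ on $\zeta_{Z\cap Y}$. It follows that
\[
\xi_Y=\Lambda\zeta=\Lambda(X_Y-\Gamma X_{R\cap O})
\]
for some matrix $\Lambda$. Since $X_O$ is nonsingular, we may compare coefficients with \eqref{eq:new}. This gives $\Lambda=I-B'_{YY}$, which is invertible, and $B'_{Y,R\cap O}=\Lambda\Gamma$. Therefore $\xi_Y$ is independent of $\varepsilon_R$, and solving \eqref{eq:new} returns \eqref{eq:reduced}. The equations of $R$ together with \eqref{eq:new} form a completion on $\calG'$.

\emph{No new descendants arise.} We claim that
\begin{equation}\label{eq:nonew}
de_{G'}(t)\subseteq D_t\qquad(t\in R\cap O).
\end{equation}
Otherwise some edge $d\to y$ of $G'$ leaves $D_t$. It cannot be an edge of $G$, so $y\in Y$ and $d\to y$ in $L$. Lemma~\ref{lem:boundary} gives $y\in an_G(t)\subseteq an_G(d)\subseteq an_L(d)$, contradicting the acyclicity of $L$.

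\emph{The completion is faithful.} By the Markov property, every $m$-separation of $G'$ holds in $L$. Now let an inducing path join $a$ and $b$ in $G'$. The nodes at which it has arrowheads lie in one district, so they are all in $Y$ or all in $R$.

In the first case the path is an inducing path of $L$. In the second it is an inducing path of $G$, by \eqref{eq:nonew}. Then $a,b\in W_t(\{a,b\})$ for any node $t$ at which it has an arrowhead, and Lemma~\ref{lem:rules}(c) applies. In both cases $a$ and $b$ are adjacent in $L$.

By (M1), the MAG of $G'$ therefore has the same adjacencies as $L$. Each of its separating sets also separates in $L$. By (M4) the two are equivalent, so the completion is faithful on $O$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:transfer}]
A faithful completion has the same interventional distributions as the original model. Conversely, a model faithful on $O$ satisfies Assumption~\ref{as:stable} for every closed set, by the Markov property. This proves (i).

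The marks of $\calP$ are correct for $G'$. An arrowhead at $t$ gives zero effect in the completion, and hence in the true model. A tail gives $x\in D_t$ by \eqref{eq:nonew}, and hence $x\in de_\calG(t)$. This proves (ii).

In (iii), $\calP$ has no bidirected edge. So $L$ and $\calG'$ are DAGs, and $\calG'$ is the required one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $Q=\{z_1,\dots,z_k,q_1,\dots,q_k\}$ and $V=O=Q\cup\{a,y\}$. The true graph has the edges $z_i\to q_i$, the path $q_1\leftrightarrow\cdots\leftrightarrow q_k\leftrightarrow y$, and directed edges from every node of $Q$ to $a$ and to $y$. Fix
\[
B_{q_1z_1}=B_{aq_1}=1,\qquad B_{az_1}=-1 .
\]

Put $Q'=Q\setminus\{z_1,q_1\}$. Let $M$ have the edges $z_i\to q_i$, the path $a\leftrightarrow q_1\leftrightarrow\cdots\leftrightarrow q_k$, directed edges from $Q'$ to $a$, and directed edges from $Q$ to $y$. It is a MAG: no node is an ancestor of a sibling, $Q$ separates $a$ from $y$, and the empty set separates every other non-adjacent pair.

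Every distribution in our family is Markov to $M$. Indeed, the fixed coefficients make $X_{z_1}$ independent of $(X_a,X_{Q'})$. So the residual of $X_a$ on $X_{Q'}$ is uncorrelated with all errors of $Q$ except $\varepsilon_{q_1}$. The residual of $X_y$ on $X_Q$ is independent of $(X_Q,X_a)$. These regressions give a model on $M$.

Some member of the family is faithful to $M$. To see this, start from a faithful model on $M$ and regress $X_a$ on $X_Q$. The relation $X_a\ci X_{z_1}$ forces $B_{az_1}=-B_{aq_1}B_{q_1z_1}$. Both factors are nonzero by faithfulness, and rescaling $X_{z_1}$ and $X_a$ makes them equal to one. This is a member of the family with $\Omega_{yt}=0$. Since minors are polynomials, almost every member is faithful to $M$.

Consider any faithful model generating such a distribution, and project it on $O$. Unshielded colliders force $z_k\sto t$ and $a\sto q_1\leftrightarrow\cdots\leftrightarrow q_k$ in its MAG. An inducing path underlying a MAG edge has an arrowhead wherever that edge does. Thus $a\in W_t(O)$, where we take $R=O$ for this model. Also $t$ has no other descendant in $Q$, because each other node of $Q$ is independent of $t$ or has an edge into $t$.

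Apply the proof of Lemma~\ref{lem:rules}(b) to $X_a\ci X_y\mid X_Q$ in this model. Since $a$ reaches $W_t(O)$, we cannot have $\ell_a^\top w^t\equiv0$. Step 1 gives $\ell_y^\top w^t=0$. So the effect of $t$ on $y$ equals the coefficient of $X_t$ in the regression of $X_y$ on $X_Q$.

In the true model, this coefficient is $B_{yt}+\Omega_{yt}(\Omega_{qq}^{-1})_{tt}$, where $q=(q_1,\dots,q_k)$. The true effect is $B_{yt}$. They differ whenever $\Omega_{yt}\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
The distribution of $X_O$ and the effect $\psi$ depend on the remaining network only through $\eta=(\Gamma,\Psi)$. Suppose the error probability stays above a positive constant along $n_j\to\infty$ and $\eta_j$. Pass to a subsequence on which $\Gamma_j$ has a fixed support and $\eta_j\to\eta$. The limit defines an acyclic reduced model with $R$ closed.

For $\pi$-almost every $\theta$, the model $(\theta,\eta)$ satisfies Assumption~\ref{as:stable}. Fix such a $\theta$, and let $\Sigma_0$ be the covariance of $X_O$ in this model. Under $(\theta,\eta_j)$ we have $\widehat\Sigma\to\Sigma_0$ in probability, and $\psi(\theta,\eta_j)\to\psi(\theta,\eta)$.

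With probability tending to one, $|\hat\rho_{ab\mid S}|<\lambda$ for every partial correlation that is zero under $\Sigma_0$, and $|\hat\rho_{ab\mid S}|>\delta_{n_j}$ for all others. On this event, if a value is reported, the declared relations are exactly those of $\Sigma_0$. In that case the limit model satisfies Assumption~\ref{as:mag} and has the reported PAG $\calP$. Corollary~\ref{cor:transfer} gives $\phi_\calP(\Sigma_0)=\psi(\theta,\eta)$.

By continuity of $\phi_\calP$, the error probability given $\theta$ tends to zero. Dominated convergence over $\theta$ gives a contradiction. The second statement follows from the $\sqrt n$-consistency of the finitely many sample partial correlations.
\end{proof}

\end{document}
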